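# Regularity and Fast Rates of Empirical AUC Maximization under Generic Location Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maximizing the empirical area under the receiver operating characteristic curve (AUC) combines biomarkers without a disease model. Its theory, however, assumes that the population AUC has a unique, smooth and nondegenerate peak, which nothing guarantees once the model is dropped. We show that these assumptions are unnecessary for typical effect sizes. Fix case and control distributions for $d$ biomarkers and translate the cases by a vector $\mu$. First, suppose that both densities are bounded by a multiple of $(1+\|x\|)^{-p}$ with $p>d+2$; they need not be continuous. Then, for almost every $\mu$ at which the groups overlap, the peak has all three properties, the estimator is asymptotically normal, and the sandwich variance estimator is consistent. Second, suppose that the biomarkers are sub-Gaussian, have Lipschitz half-space probabilities and overlap uniformly, and let $\mu$ be isotropic normal with root mean square length $r\le1$. On the event $\|\mu\|\le1$, the AUC lost through estimation with $n$ subjects per group is at most of order $d/(rn)$ in probability, whereas the worst case over shifts is $(d/n)^{1/2}$. For $(d/n)^{1/2}\le r\le1/4$, no estimator has a better rate, even for normal biomarkers. The upper bound extends to best-subset biomarker selection.

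*Key words and phrases:* biomarker selection, fast rates, isolation lemma, model misspecification, Receiver Operating Characteristic curve, Sard's theorem

## 1. Introduction

A linear combination of biomarkers fitted by logistic regression can be inferior when the logistic model is wrong. Pepe et al. (2006) therefore advocated maximizing the empirical AUC, which targets the best linear combination whatever the true risk function. Chen and Huang (2024) developed point and variance estimation for this problem without a model or an anchor biomarker.

Dropping the model leaves a gap in the theory. Han (1987) derived uniqueness of the optimal combination from a monotone single-index model. Sherman (1993) obtained asymptotic normality under further conditions on second derivatives. Without the model, Chen and Huang (2024) have to assume that the optimum is unique, that the second derivatives exist, and that the Hessian is nondegenerate. Fan et al. (2020) impose uniform versions of these conditions in increasing dimension. The conditions concern the unknown maximizer of a nonconcave function, and it is not evident how often they hold.

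The same gap affects the performance of the fitted combination. With $d$ biomarkers and $n$ subjects, model-free bounds on the AUC lost through estimation have order $(d/n)^{1/2}$ (Agarwal et al., 2005; Clémençon et al., 2008), whereas a regular parametric problem gives $d/n$. Faster rates are known under margin conditions (Clémençon et al., 2008; Robbiano, 2013; Guedj and Robbiano, 2018). They are stated relative to the best of all scores and multiply the approximation error by a constant greater than one. Hence they give no fast rate relative to the best linear combination under a fixed misspecification. In classification, Bousquet and Zhivotovskiy (2021) remove margin conditions by allowing the rule to abstain.

In this article, we keep the estimator and ask how often the problem is regular. We fix the shapes of the case and control distributions and let only their difference in location vary. Two results follow.

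The first concerns fixed $d$ and densities with a polynomially decaying upper bound. At almost every location shift with overlapping groups, the AUC has a unique nondegenerate peak. The conclusions of Chen and Huang (2024) on asymptotic normality, diminishing smoothing and variance estimation then hold without their three assumptions. For smooth densities, generic nondegeneracy would be an application of Sard's theorem. Here the densities may be nowhere continuous, and even the existence of the Hessian has to be proved.

The second is a finite-sample bound in any dimension. Under tail, Lipschitz and overlap conditions, a normal shift of length about $r\le1$ reduces the loss to order $d/(rn)$ in probability. In rate, no pair of distributions satisfying these conditions is then harder than two spherical normal distributions. The bound also covers the over-optimism of the maximized AUC and best-subset selection, two issues raised by Chen and Huang (2024).

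Randomly perturbing an arbitrary instance is the viewpoint of smoothed analysis (Spielman and Teng, 2004). Mendelson (2008) related fast rates for squared loss to uniqueness of the best approximation, and Cox (2020) proved almost sure uniqueness for nonconvex criteria under differentiability conditions. Our main tool is related to the isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006), and to the study of near-maximizers of Gaussian fields by Ding et al. (2015). In those three works the perturbation enters the objective linearly. A location shift enters the AUC through an unknown distribution function that changes with the combination, so our argument uses only order comparisons.

Section 2 states the results, Section 3 gives examples and a lower bound, and Section 4 discusses limitations. The Appendix contains the formal assumptions and the proofs.

## 2. AUC Maximization under a Location Shift

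Let $X_1$ and $X_0$ be independent random vectors in $\mathbb R^d$, $d\ge2$. A case is distributed as $X_1+\mu$ and a control as $X_0$. Put $Z=X_0-X_1$ and $\Psi(b,t)=\Pr(b^TZ<t)$. The AUC of the combination $b$ is
$$A_\mu(b)=\Psi(b,b^T\mu).$$
We observe $N_1$ cases and $N_0$ controls, all independent; in a cohort study, we condition on disease status. Write $n=N_0+N_1$ and $n_*=\min(N_0,N_1)$, and let $X_{ij}$ be the difference between case $i$ and control $j$. The empirical AUC is
$$\widehat A(b)=\frac1{N_1N_0}\sum_{i,j}I(b^TX_{ij}>0).$$
Let $\beta_0$ and $\widehat\beta$ be global maximizers of $A_\mu$ and $\widehat A$ over a compact set $\mathcal B=-\mathcal B$ of unit vectors. Unless stated otherwise, $\mathcal B$ is the unit sphere. The norm $\|\cdot\|$ is Euclidean.

### 2.1 Isolation of the Optimal Combination

Define
$$A^*(\mu)=\max_{b\in\mathcal B}\Psi(b,b^T\mu),\qquad S_\varepsilon(\mu)=\{b\in\mathcal B:\Psi(b,b^T\mu)\ge A^*(\mu)-\varepsilon\}.$$
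Estimation is difficult when the near-optimal set $S_\varepsilon(\mu)$ is large. We measure size by the Gaussian width $\omega(S)=E\max_{b\in S}b^TG$, where $G\sim N(0,I_d)$. Also write $\|\mu\|_{\mathcal B}=\max_{b\in\mathcal B}b^T\mu$.

**Proposition 1.** *Let $\Psi$ be any continuous function on $\mathcal B\times\mathbb R$ that is nondecreasing in $t$. Suppose that, for some $\kappa>0$, $\Psi(b,t')-\Psi(b,t)\ge\kappa(t'-t)$ whenever $-2\le t\le t'\le2$. Let $\mu\sim N(0,\nu^2I_d)$, $0<\varepsilon\le\kappa/3$ and $x>0$. If $\eta=\varepsilon\,\omega(\mathcal B)/(\kappa\nu x^2)\le1/2$, then*
$$\Pr\big[\omega\{S_\varepsilon(\mu)\}\ge x,\ \|\mu\|_{\mathcal B}\le1\big]\le C\eta\sqrt{\log(1/\eta)}$$
*for a universal constant $C$.*

Thus the near-optimal set typically has width at most of order $\varepsilon^{1/2}$, as it would at a quadratic peak. Neither concavity nor differentiability in $b$ is required.

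### 2.2 Inference at Almost Every Shift

Let $X_0$ and $X_1$ have densities $f_0$ and $f_1$. Assumption 1 asks only that both be bounded by a multiple of $(1+\|x\|)^{-p}$ for some $p>d+2$. The groups overlap when $\mu$ belongs to
$$\Omega=\Big\{\mu:\int f_0(x)f_1(x-\mu)\,dx>0\Big\}.$$
Outside $\Omega$, some function of the biomarkers diagnoses the disease without error.

**Theorem 1.** *Under Assumption 1, the following hold for Lebesgue almost every $\mu\in\Omega$.*

*(a) The maximizer $\beta_0$ is unique.*

*(b) The function $\Psi$ is continuously differentiable on $\{b\ne0\}$, and its gradient is differentiable at $(\beta_0,\beta_0^T\mu)$.*

*(c) The Hessian $H_0=\nabla^2A_\mu(\beta_0)$ satisfies $H_0\beta_0=0$ and is negative definite on the orthogonal complement of $\beta_0$.*

The smoothness comes from comparing pairs. The characteristic function of $Z$ is a product of two square-integrable functions, and this yields a second derivative of $\Psi$ at almost every $b$. The main difficulty is that $\beta_0$ is selected by optimization, so it could fall in the exceptional set of directions for many shifts. The proof rules this out.

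We now turn to the estimators of Chen and Huang (2024). Fix their penalty weight $w>0$ and put $H_P=H_0-2w\beta_0^{\otimes2}$. In group $y$, let $p_y$ be the density of the optimal score, and let $\mathbf m_y(t)$ be the mean biomarker vector given the score $t$. Define
$$\xi_1(x)=p_0(\beta_0^Tx)\{x-\mathbf m_0(\beta_0^Tx)\},\qquad \xi_0(x)=p_1(\beta_0^Tx)\{\mathbf m_1(\beta_0^Tx)-x\}.$$
With $\rho=\lim N_1/n$, put
$$V_0=\rho^{-1}E\,\xi_1(X_1+\mu)^{\otimes2}+(1-\rho)^{-1}E\,\xi_0(X_0)^{\otimes2},\qquad \Sigma_0=H_P^{-1}V_0H_P^{-1}.$$

Let $\zeta$ be a symmetric random variable on $[-1,1]$. The smoothed criterion $\widetilde A_\sigma$ replaces $I(u>0)$ in $\widehat A$ by $\Pr(\sigma\zeta<u)$, and $\widetilde\beta_\sigma$ maximizes it over the sphere.

The variance estimator uses the self-induced smoothing of Zhang et al. (2018). For a fixed positive definite $\Sigma$, put
$$Q_{ij}(b)=\Phi\big\{\sqrt n\,b^TX_{ij}/(X_{ij}^T\Sigma X_{ij})^{1/2}\big\}.$$
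Let $\widehat\xi_{1i}$ and $\widehat\xi_{0j}$ be the averages of $\nabla Q_{ij}(\widehat\beta)$ over $j$ and over $i$, respectively. Then $\widehat\Sigma=\widehat H_P^{-1}\widehat V\widehat H_P^{-1}$, where
$$\widehat H_P=\frac1{N_1N_0}\sum_{i,j}\nabla^2Q_{ij}(\widehat\beta)-2w\widehat\beta^{\otimes2},\qquad \widehat V=\frac n{N_1^2}\sum_i\widehat\xi_{1i}^{\otimes2}+\frac n{N_0^2}\sum_j\widehat\xi_{0j}^{\otimes2}.$$

**Theorem 2.** *Suppose that Assumption 1 holds, $d$ is fixed and $N_1/n\to\rho\in(0,1)$. For almost every $\mu\in\Omega$, the following hold.*

*(a) $\sqrt n(\widehat\beta-\beta_0)\to N(0,\Sigma_0)$ in distribution, and $\Sigma_0$ has rank $d-1$.*

*(b) For every fixed $K$, $\sup_{0\le\sigma\le Kn^{-1/2}}\|\widetilde\beta_\sigma-\widehat\beta\|=o_p(n^{-1/2})$.*

*(c) $\widehat\Sigma\to\Sigma_0$ in probability.*

At these shifts, the Wald interval for $a^T\beta_0$ has the nominal limiting coverage whenever $a$ is not proportional to $\beta_0$.

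### 2.3 Performance with Many Biomarkers

Now let $\mathcal B$ consist of the unit vectors with at most $s$ nonzero entries, and put $v=s\log(ed/s)$. The choice $s=d$ gives the usual estimator, with $v=d$. Smaller $s$ gives best-subset selection. Let
$$\mu\sim N(0,r^2v^{-1}I_d),\qquad 0<r\le1. \tag{2.1}$$
The largest mean change $\|\mu\|_{\mathcal B}$ of an admissible score is then at most of order $r$. We bound
$$\mathcal E=\{A_\mu(\beta_0)-A_\mu(\widehat\beta)\}+\{\widehat A(\widehat\beta)-\widehat A(\beta_0)\}.$$
Both terms are nonnegative, and the first is the AUC lost through estimation. The over-optimism $\widehat A(\widehat\beta)-A_\mu(\widehat\beta)$ equals $\mathcal E$ plus the mean-zero error $\widehat A(\beta_0)-A_\mu(\beta_0)$.

Assumption 2 requires sub-Gaussian tails, Lipschitz half-space probabilities, and a lower bound on the density of $b^TZ$ over $[-2,2]$, all with one constant $L$. It places no condition on the number or shape of the peaks of the AUC.

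**Theorem 3.** *Suppose that Assumption 2 holds and $\mu$ follows (2.1). There is a constant $C$ depending only on $L$ such that, for all $d,s,N_0,N_1$ and $T\ge2$,*
$$\Pr\Big\{\mathcal E>T\,\frac{s\log(ed/s)}{r\,n_*},\ \ \|\mu\|_{\mathcal B}\le1\Big\}\le\frac{C(\log T)^2}{T}.$$
*The probability is over the shift and the sample. If $r$ is below a universal constant, then $\Pr(\|\mu\|_{\mathcal B}>1)\le\exp\{-v/(8r^2)\}$.*

## 3. Examples

*Nonsmooth distributions.* Take $d=2$, normal cases, and controls uniform on the unit disc. The proportion of controls scored below a case $x$ is $F(b^Tx/\|b\|)$, where $F'(t)=(2/\pi)(1-t^2)_+^{1/2}$. This has no second derivative at a unit vector $b$ with $b^Tx=1$ and $x\ne b$. Assumption 3 of Chen and Huang (2024) therefore fails at every shift, while Theorem 2 applies at almost every shift. Theorem 2 also covers uniform distributions on any two bounded measurable sets of positive volume.

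*Disease subtypes.* Let each group be a mixture of any number of normal distributions. Suppose that the means are bounded in norm and the covariance eigenvalues are bounded away from zero and infinity. Then Assumption 2 holds with $L$ free of the dimension and of the number of components. This includes the two-subtype design of Chen and Huang (2024), in which the logistic model fails.

*Spherical normal distributions.* For $s=d$, the rate in Theorem 3 cannot be improved even in the simplest parametric model.

**Proposition 2.** *Let $X_0$ and $X_1$ be $N(0,I_d)$, $s=d$ and $N_0=N_1$. Let $\mu$ follow (2.1) with $r\le1/4$. There is a universal $c>0$ such that every estimator $\bar\beta$ with values in the unit sphere satisfies*
$$\Pr\Big\{A_\mu(\beta_0)-A_\mu(\bar\beta)\ge c\min\Big(r,\frac d{rn_*}\Big),\ \|\mu\|\le1\Big\}\ge\frac7{16}.$$

When $d\le n_*/16$, the choice $r=(d/n_*)^{1/2}$ shows that no rate faster than $(d/n_*)^{1/2}$ can hold uniformly over shifts.

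## 4. Discussion

Under the stated density, tail and overlap conditions, the irregular behavior that misspecification permits is confined to exceptional effect sizes. Only $d$ location parameters need to be generic, and the shapes of the distributions may be chosen adversarially beforehand.

Exceptional shifts do exist. For example, $A_\mu\equiv1/2$ when $f_0=f_1$ and $\mu=0$. Our results do not certify that a particular study is unexceptional, and the convergence in Theorem 2 is not uniform in $\mu$. The lower bound covers only $s=d$. All results concern global maximizers and give no guarantee for an optimization algorithm.

Proposition 1 applies to other metrics that increase with the shift, such as partial AUC or sensitivity at fixed specificity, whenever its continuity and slope conditions hold. Theorem 1 uses the convolution structure of the AUC, and we do not know whether it extends to these metrics.

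## Appendix

### A. Technical Proofs

**Assumption 1.** *For some $C<\infty$ and $p>d+2$, the vectors $X_0$ and $X_1$ have densities bounded by $C(1+\|x\|)^{-p}$.*

**Assumption 2.** *For some $L<\infty$ and $y=0,1$:*

1. *$E\exp\{(u^TX_y)^2/L^2\}\le2$ for every unit vector $u$;*
2. *$(b,t)\mapsto\Pr(b^TX_y\le t)$ is $L$-Lipschitz on $\mathcal B\times\mathbb R$;*
3. *for every $b\in\mathcal B$, the density of $b^TZ$ is at least $1/L$ on $[-2,2]$.*

Constants $c$ and $C$ may change between occurrences. We use two standard inequalities.

For $\vartheta=(b,t)$, let $k_\vartheta(x_1,x_0)=I\{b^T(x_1-x_0)>t\}$. Let $\widehat U(\vartheta)$ be its average over case–control pairs and $U(\vartheta)$ its mean. Write $P_y$ and $\widehat P_y$ for the distribution and empirical distribution of group $y$. Hoeffding's decomposition is
$$\widehat U(\vartheta)-U(\vartheta)=(\widehat P_1-P_1)h_{1,\vartheta}+(\widehat P_0-P_0)h_{0,\vartheta}+\widehat D(\vartheta), \tag{A.1}$$
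where $h_{1,\vartheta}(x)=P_0k_\vartheta(x,\cdot)$ and $h_{0,\vartheta}(x)=P_1k_\vartheta(\cdot,x)$. If every $b$ in a parameter set $\Theta$ has at most $s$ nonzero entries, then
$$E\sup_{\vartheta,\vartheta'\in\Theta}|\widehat D(\vartheta)-\widehat D(\vartheta')|\le\frac{Cv}{n_*}E\{\widehat\delta\log(e/\widehat\delta)\}. \tag{A.2}$$
Here $\widehat\delta\le1$ is the $L_2(\widehat P_1\times\widehat P_0)$ diameter of the kernels. This is the entropy bound for degenerate U-processes (Nolan and Pollard, 1987; Neumeyer, 2004), applied with uniform entropy at most $Cv\log(e/u)$ at radius $u$.

Next, suppose that a centered process on $S\subset\mathbb R^d$ has increments with sub-Gaussian norm at most $\|b-b'\|$. For $u\ge1$, with probability at least $1-2e^{-u^2}$, its oscillation on $S$ is at most
$$Cu\,\omega(S). \tag{A.3}$$
This is Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1), combined with $\operatorname{diam}S\le\sqrt{2\pi}\,\omega(S)$.

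### A.1 Proof of Proposition 1

We move $\mu$ slightly while preserving its distribution. A wide near-optimal set makes the maximum more likely to rise than to fall, and reversibility limits how often this can happen.

*Step 1: a Gaussian estimate.* We claim that there are universal $K>16$ and $c_0>0$ with the following property. If $S$ is a compact set of unit vectors with $\omega(S)\ge x$, and $M=\max_{b\in S}b^TG$, then
$$\Pr(M>2x/K)\ge\max\big\{1-e^{-x^2/8},\ \tfrac12+c_0\min(x,1)\big\}. \tag{A.4}$$
Gaussian concentration gives the first bound, which implies the second when $x\ge4$.

Suppose $x<4$. Fix $\beta\in S$ and put $z=\beta^TG$. The event $z>2x/K$ implies $M>2x/K$ and has probability at least $1/2-x/K$. It therefore suffices to prove
$$\Pr(z<0,\ M\ge x/8)\ge c_1x \tag{A.5}$$
for a universal $c_1>0$, and then take $K\ge2/c_1$.

If some $b\in S$ has $b^T\beta<0$, then $\Pr(z<0,\ b^TG>1)\ge\Phi(-1)/2$, which gives (A.5).

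Otherwise, let $b_\perp$ be the component of $b$ orthogonal to $\beta$. Put $\ell=\max_S\|b_\perp\|$ and $M_\perp=\max_Sb_\perp^TG\ge0$. Then $EM_\perp\ge\ell/\sqrt{2\pi}$. Since $0\le1-b^T\beta\le\|b_\perp\|$,
$$x\le EM\le EM_\perp+\ell/\sqrt{2\pi}\le2EM_\perp.$$
The Gaussian Poincaré inequality gives $\operatorname{var}(M_\perp)\le\ell^2\le2\pi(EM_\perp)^2$. The Paley–Zygmund inequality then gives $\Pr(M_\perp\ge x/4)\ge1/(4+8\pi)$. Independently, $-x/8<z<0$ with probability at least $cx$. Together these events imply $M\ge x/8$, proving (A.5).

*Step 2: a reversible move.* We may assume $x\le\omega(\mathcal B)$ and $\eta\le1/(3K^2)$, since otherwise the conclusion is trivial. Put
$$u=\frac{3K\varepsilon}{\kappa\nu x}=\frac{3K\eta x}{\omega(\mathcal B)}\le1,\qquad \mu'=\sqrt{1-u^2}\,\mu+u\nu G,$$
with $G$ independent of $\mu$. The pair $(\mu,\mu')$ is exchangeable. Put $R=u\|\mu\|_{\mathcal B}/\nu$, so that $ER=3K\eta x$. For every $b\in\mathcal B$,
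$$b^T(\mu'-\mu)\ge u\nu(b^TG-R). \tag{A.6}$$
To obtain strict monotonicity, define
$$J(\mu)=\max_{b\in\mathcal B}\{\Psi(b,b^T\mu)+(\varepsilon/\pi)\arctan(b^T\mu)\},$$
so that $|J-A^*|\le\varepsilon/2$. Applying (A.6) to a maximizer in this definition gives, for every $\mu$,
$$\Pr\{J(\mu')>J(\mu)\mid\mu\}\ge\Phi(-R)\ge\tfrac12-R. \tag{A.7}$$

Let $\mathcal M$ be the set of shifts with $\omega\{S_\varepsilon(\mu)\}\ge x$, $\|\mu\|_{\mathcal B}\le1$ and $R\le x/K$. Suppose that $\mu\in\mathcal M$ and $b^TG>2x/K$ for some $b\in S_\varepsilon(\mu)$. Then (A.6) gives $b^T(\mu'-\mu)\ge3\varepsilon/\kappa$. Since $|b^T\mu|\le1$ and $3\varepsilon/\kappa\le1$, the slope condition yields $A^*(\mu')\ge A^*(\mu)+2\varepsilon$, and hence $J(\mu')>J(\mu)$. On $\mathcal M$, the conditional probability in (A.7) is therefore at least the right side of (A.4).

*Step 3: two consequences of reversibility.* Write $q=\Pr(\mu\in\mathcal M)$. Exchangeability gives
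$$\tfrac12\ge\Pr\{J(\mu')>J(\mu)\}\ge\tfrac12+c_0\min(x,1)q-ER.$$
Thus $q\le C\eta\max(1,x)$.

Since their correlation is nonnegative, $\mu$ and $\mu'$ can be represented as conditionally independent and identically distributed. Jensen's inequality and exchangeability give
$$q^2\le\Pr(\mu,\mu'\in\mathcal M)\le2\Pr\{\mu\in\mathcal M,\ J(\mu')\le J(\mu)\}\le2qe^{-x^2/8}.$$
Use this bound when $x^2\ge8\log(1/\eta)$, and the preceding one otherwise. In both cases $q\le C\eta\sqrt{\log(1/\eta)}$. Finally, Markov's inequality gives $\Pr(R>x/K)\le3K^2\eta$. □

### A.2 Proof of Theorem 1

That projections gain smoothness in almost every direction is a classical Fourier observation; see Falconer (1980). The oscillation criterion in Step 3 is that of Malý (1999); see also Kauhanen et al. (1999).

*Step 1: a summable decomposition.* Let $Q_k=k+[0,1]^d$ for $k\in\mathbb Z^d$. If $g$ is supported in a unit cube, its Fourier transform satisfies
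$$\sum_k\sup_{Q_k}|\widehat g|^2\le C\|g\|_{L_2}^2.$$
To see this, translate the cube to the origin, which leaves $|\widehat g|$ unchanged. Then $g=g\chi_0$ for a fixed smooth cutoff $\chi_0$, so $|\widehat g|^2\le C|\widehat g|^2*|\widehat\chi_0|$. Summing the suprema and applying Plancherel's identity proves the bound.

Apply it to the restrictions of $x^\alpha f_y(x)$ to unit cubes, for multi-indices $|\alpha|\le2$. Their $L_2$ norms are summable because $p>d+2$. By the triangle inequality, the characteristic function $\varphi_y$ of $X_y$ satisfies $\sum_k\sup_{Q_k}|\partial^\alpha\varphi_y|^2<\infty$. The characteristic function of $Z$ is $\varphi(\cdot)=\varphi_0(\cdot)\varphi_1(-\,\cdot)$. Leibniz's rule and the Cauchy–Schwarz inequality give
$$\sum_k\sup_{Q_k}|\partial^\alpha\varphi|<\infty,\qquad|\alpha|\le2. \tag{A.8}$$

Put $m=d-1$. By homogeneity, and after permuting or reflecting coordinates, it suffices to consider $b=(\theta,1)$ with $\theta\in\mathbb R^m$. Fourier inversion gives
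$$\partial_t\Psi=\frac1{2\pi}\int e^{-i\lambda t}\varphi(\lambda\theta,\lambda)\,d\lambda,\qquad \partial_{\theta_j}\Psi=\frac i{2\pi}\int e^{-i\lambda t}(\partial_j\varphi)(\lambda\theta,\lambda)\,d\lambda.$$
To justify these formulas, add independent $N(0,h^2)$ noise to $b^TZ$, differentiate, and let $h\to0$. By (A.8), the derivatives converge uniformly. In particular, $\Psi$ is continuously differentiable.

Let $F$ be any of these first derivatives. Thus $F(\theta,t)=\int e^{-i\lambda t}\gamma(\lambda\theta,\lambda)\,d\lambda$, where $|\gamma|+\|\nabla\gamma\|$ has summable suprema over the cubes $Q_k$. Choose a smooth $\chi$ supported in $[-1,1]^m$ whose integer translates sum to one. Then
$$F=\sum_{k\in\mathbb Z^m}\int F_{k,\lambda}\,d\lambda,\qquad F_{k,\lambda}(\theta,t)=e^{-i\lambda t}\chi(\lambda\theta-k)\gamma(\lambda\theta,\lambda).$$
The term $F_{k,\lambda}$ vanishes unless $\theta$ lies in the cube $Q_{k,\lambda}$ with center $k/\lambda$ and side $2/|\lambda|$. By (A.8), there are numbers $a_k(\lambda)$ with
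$$|F_{k,\lambda}|\le a_k(\lambda),\qquad\operatorname{Lip}(F_{k,\lambda})\le|\lambda|a_k(\lambda),\qquad\sum_k\int a_k(\lambda)\,d\lambda<\infty. \tag{A.9}$$

*Step 2: for almost every $\theta$, $F$ is differentiable at $(\theta,t)$ for all $t$.* We use the following elementary fact, which also holds for Hilbert-valued functions.

(∗) Suppose that, for every $\epsilon>0$, a function is the sum of one that is differentiable at a given point and one whose difference quotients there have limit superior at most $\epsilon$ in norm. Then it is differentiable at that point.

Indeed, the approximating derivatives are Cauchy, and their limit is the derivative.

The contribution of $|\lambda|\le\Lambda$ to $F$ is continuously differentiable. Call the remainder $F^\Lambda$.

Suppose $m\ge2$. Every difference quotient of $F_{k,\lambda}$ based at $(\theta,t)$ is at most $Ca_k(\lambda)/\|\theta-k/\lambda\|$. This follows from the Lipschitz bound when $\theta$ lies in the doubled cube $2Q_{k,\lambda}$, and from the bounds on size and support otherwise. The difference quotients of $F^\Lambda$ are therefore bounded by
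$$C\sum_k\int_{|\lambda|>\Lambda}\frac{a_k(\lambda)}{\|\theta-k/\lambda\|}\,d\lambda.$$
The integral of $\|\theta-z\|^{-1}$ over a fixed ball is bounded uniformly in $z$. By (A.9), for almost every $\theta$ the last display is finite and tends to zero as $\Lambda\to\infty$.

Suppose $m=1$. The function
$$G_\Lambda(\theta)=\sum_k\int_{|\lambda|>\Lambda}|\lambda|a_k(\lambda)I(\theta\in Q_{k,\lambda})\,d\lambda$$
is integrable and decreases to zero almost everywhere. Moreover,
$$|F^\Lambda(\theta',t')-F^\Lambda(\theta,t)|\le\Big|\int_\theta^{\theta'}G_\Lambda\Big|+G_\Lambda(\theta)|t'-t|.$$
At a common Lebesgue point of $G_1,G_2,\ldots$, the difference quotients have limit superior at most $2G_\Lambda(\theta)$.

In both cases (∗) applies. Let $\mathcal D$ be a Borel set of full measure on which the conclusion holds for all first derivatives of $\Psi$.

*Step 3: control of oscillations.* Let $q$ be Lipschitz on a compact cube in $\mathbb R^m$. Take nonoverlapping subcubes $R_1,R_2,\ldots$ with sides $\ell_i$ and total volume at most $\delta$.

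If $R_i$ meets $Q_{k,\lambda}$, it contains a cube of side $\min(\ell_i,1/|\lambda|)$ lying in $2Q_{k,\lambda}$. Comparing volumes gives
$$\sum_{i:\,R_i\cap Q_{k,\lambda}\ne\emptyset}\min(1,|\lambda|\ell_i)^m\le\min(4^m,|\lambda|^m\delta).$$
Minkowski's inequality and (A.9) now yield
$$\Big[\sum_i\big\{\operatorname{osc}_{R_i}F(\cdot,q(\cdot))\big\}^m\Big]^{1/m}\le C\sum_k\int a_k(\lambda)\min(1,|\lambda|\delta^{1/m})\,d\lambda. \tag{A.10}$$
The right side tends to zero with $\delta$, by dominated convergence.

*Step 4: uniqueness.* The density of $Z$ is continuous, being a convolution of square-integrable functions, and $\Omega$ is the set where it is positive. It suffices to prove the theorem near each point of $\Omega$. Translation and scaling preserve Assumption 1. We may thus consider $\|\mu\|<1$ and assume that the density of $Z$ is bounded away from zero on the ball of radius 3.

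Then $\partial_t\Psi(b,t)\ge\kappa>0$ for unit $b$ and $|t|\le2$. Letting $\varepsilon\to0$ in Proposition 1 shows that $\omega\{S_0(\mu)\}=0$ for almost every such $\mu$. A set with two distinct points has positive width, so (a) follows.

*Step 5: exceptional directions and singular Hessians.* Again write $b=(\theta,1)$. On $\{|t|<\|b\|\}$ we have $\partial_t\Psi>0$. For each level $a$, the equation $\Psi(b,t)=a$ therefore defines a continuously differentiable function $t=q_a(\theta)$ on an open set, with
$$\nabla q_a(\theta)=-\frac{\nabla_\theta\Psi}{\partial_t\Psi}(\theta,q_a(\theta)).$$
On a compact cube in its domain, $q_a$ is Lipschitz and the denominator is bounded away from zero. A null set can be covered by nonoverlapping cubes of arbitrarily small total volume. By (A.10), their images under $\nabla q_a$ also have arbitrarily small total volume. Thus $\nabla q_a$ maps null sets to null sets.

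The map $\nabla q_a$ is differentiable at every $\theta\in\mathcal D$ in its domain. Call $\theta$ *bad at level $a$* if $\theta\notin\mathcal D$ or $\nabla^2q_a(\theta)$ is singular. For any map between open subsets of $\mathbb R^m$, the points at which it has a singular derivative have a null image (Varberg, 1966). Hence, for every $a$,
$$\{\nabla q_a(\theta):\theta\text{ is bad at level }a\}\ \text{ is a null set in }\mathbb R^m. \tag{A.11}$$

*Step 6: from levels to shifts.* Write $\mu=(y,\mu_d)$ with $y\in\mathbb R^m$. Consider a shift whose maximizer is unique and has positive last coordinate. By compactness, there are $c>0$ and a box around this shift on which every maximizer has last coordinate at least $c$. On this box $A^*$ is Lipschitz. Keeping a maximizer fixed while increasing $\mu_d$ gives
$$A^*(y,\mu_d+h)-A^*(y,\mu_d)\ge\kappa ch,\qquad h>0.$$
The map $\mu\mapsto(y,A^*(\mu))$ is therefore bi-Lipschitz on the box.

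If $(\theta,1)$ is proportional to a maximizer and $a=A^*(\mu)$, the first-order condition is $y=\nabla q_a(\theta)$. Consider the shifts in the box whose maximizer is unique and bad at level $A^*(\mu)$. They form a Borel set. By (A.11), its image under the bi-Lipschitz map has a null section at every level $a$. Fubini's theorem shows that the image is null, and hence so is the set itself. Countably many such boxes, allowing for permutations and reflections of coordinates, cover all shifts with a unique maximizer.

At the remaining shifts $\theta\in\mathcal D$, which proves (b). As $h\to0$ in $\mathbb R^m$, the mean value theorem gives
$$\begin{aligned}A_\mu(\theta+h,1)-a&=\{\partial_t\Psi+o(1)\}\{(\theta+h)^Ty+\mu_d-q_a(\theta+h)\}\\&=-\tfrac12(\partial_t\Psi)\,h^T\nabla^2q_a(\theta)h+o(\|h\|^2).\end{aligned}$$
The matrix $\nabla^2q_a(\theta)$ is nonsingular, and it is positive semidefinite because $\theta$ is a maximizer. Scale invariance gives $\nabla A_\mu(\beta_0)=0$ and $H_0\beta_0=0$. This proves (c). □

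### A.3 Proof of Theorem 2

Fix a shift for which Theorem 1 holds. Absorb it into $X_1$, write $A$ for the AUC, and put $\vartheta_0=(\beta_0,0)$. Let $\bar f(x)=C(1+\|x\|)^{-p}$ dominate both densities.

*Step 1: differentiability of the projections in $L_2$.* For $\vartheta,\vartheta'$ near $\vartheta_0$,
$$\int(1+\|x\|)\bar f(x)\,|k_\vartheta(x,x')-k_{\vartheta'}(x,x')|\,dx\le C(1+\|x'\|)\|\vartheta-\vartheta'\|. \tag{A.12}$$
To see this, integrate along the lines $x_\perp+\mathbb R\beta_0$ with $x_\perp\perp\beta_0$. On each line, the kernels differ on an interval of length at most $C(1+\|x'\|+\|x_\perp\|)\|\vartheta-\vartheta'\|$. The remaining integral converges because $p>d+1$.

The same bound holds with the arguments interchanged. Hence $h_{y,\vartheta}(x)$ is Lipschitz in $\vartheta$, with the square-integrable constant $C(1+\|x\|)$.

Choose a continuous, compactly supported $g$ with $0\le g\le\bar f$ and $\int(1+\|x\|)|f_0-g|\le\epsilon$. Define $h^g_\vartheta$ as $h_{1,\vartheta}$ with $g$ in place of $f_0$. It is pointwise differentiable in $\vartheta$, and so differentiable in $L_2(P_1)$ by dominated convergence.

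Put $e_\vartheta=h_{1,\vartheta}-h^g_\vartheta$. Bounding one factor of the square by (A.12) gives
$$|e_\vartheta(x)-e_{\vartheta_0}(x)|^2\le C(1+\|x\|)\|\vartheta-\vartheta_0\|\int|f_0-g|(x')\,|k_\vartheta-k_{\vartheta_0}|(x,x')\,dx'.$$
Integrating against $f_1$ and using (A.12) again gives
$$P_1(e_\vartheta-e_{\vartheta_0})^2\le C\epsilon\|\vartheta-\vartheta_0\|^2.$$
By (∗), $h_{1,\vartheta}$ is differentiable in $L_2(P_1)$ at $\vartheta_0$.

Its derivative in $b$ is $\xi_1$. Indeed, the corresponding formula holds for $g$, and the functions playing the roles of $p_0$ and $p_0\mathbf m_0$ converge in $L_1(\mathbb R)$ as $\epsilon\to0$. The same argument gives $\xi_0$.

Both $\xi_y$ are orthogonal to $\beta_0$ and have mean $\nabla A(\beta_0)=0$. For nonzero $u\perp\beta_0$, the conditional law of $u^TX_1$ given $\beta_0^TX_1$ has a density. Overlap gives $\Pr\{p_0(\beta_0^TX_1)>0\}>0$. It follows that $u^TV_0u>0$, so $V_0$ and $\Sigma_0$ have rank $d-1$.

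*Step 2: point estimation.* We have $\widetilde A_\sigma(b)=E_\zeta\widehat U(b,\sigma\zeta)$. All statements in this step are uniform in $0\le\sigma\le Kn^{-1/2}$. The uniform law of large numbers for half-spaces and Theorem 1(a) give consistency of $\widetilde\beta_\sigma$.

By Theorem 1(b) and $E\zeta=0$,
$$E\{\widetilde A_\sigma(b)-\widetilde A_\sigma(\beta_0)\}=\tfrac12(b-\beta_0)^TH_0(b-\beta_0)+o(\|b-\beta_0\|^2+n^{-1}).$$
For unit $b$ near $\beta_0$, this is at most $-c\|b-\beta_0\|^2+C/n$. By Step 1 and (A.2), the expected supremum of the centered increments over $\|b-\beta_0\|\le\delta$ is at most $C(\delta n^{-1/2}+n^{-1})$. Markov's inequality on dyadic shells gives $\widetilde\beta_\sigma-\beta_0=O_p(n^{-1/2})$, as in van der Vaart and Wellner (1996, Theorem 3.2.5).

Put $W_n=\sqrt n(\widehat P_1\xi_1+\widehat P_0\xi_0)$, which converges in distribution to $N(0,V_0)$. Consider (A.1) on an $O(n^{-1/2})$ neighborhood of $\vartheta_0$. The increments of $\widehat D$ are $o_p(n^{-1})$ by (A.2), because $\widehat\delta\to0$ in probability. After multiplication by $n$, the remainders from linearizing the two projection terms have variances tending to zero by Step 1. The square-integrable Lipschitz constants make these remainders asymptotically equicontinuous. Thus, uniformly over bounded $z$,
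$$n\{\widetilde A_\sigma(\beta_0+z/\sqrt n)-\widetilde A_\sigma(\beta_0)\}=z^TW_n+\tfrac12z^TH_0z+o_p(1). \tag{A.13}$$
On the sphere, $z^T\beta_0=-\|z\|^2/(2\sqrt n)$. Maximizing the quadratic over the orthogonal complement of $\beta_0$ gives
$$\sqrt n(\widetilde\beta_\sigma-\beta_0)=-H_P^{-1}W_n+o_p(1).$$
Since $\sigma=0$ is included, (a) and (b) follow.

*Step 3: variance estimation.* Let $R_n(z)$ be the remainder in (A.13) for $\sigma=0$. For each $z$, $ER_n(z)^2\to0$. Also $ER_n(z)^2\le C(1+\|z\|^4)$. For $\|z\|\le c\sqrt n$, this follows from (A.1), Step 1 and Theorem 1. For larger $z$, it follows from $0\le\widehat A\le1$.

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density and $\widehat z=\sqrt n(\widehat\beta-\beta_0)$. Since
$$Q_{ij}(b)=\int I\{(\beta_0+z/\sqrt n)^TX_{ij}>0\}\,\phi_\Sigma\{z-\sqrt n(b-\beta_0)\}\,dz,$$
differentiating twice gives
$$\frac1{N_1N_0}\sum_{i,j}\nabla^2Q_{ij}(\widehat\beta)=H_0+\int R_n(z)\nabla^2\phi_\Sigma(z-\widehat z)\,dz.$$
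On $\{\|\widehat z\|\le M\}$, the first two derivatives of $\phi_\Sigma(z-\widehat z)$ are bounded by $C_Me^{-c\|z\|^2}$. Dominated convergence and tightness of $\widehat z$ give $\widehat H_P\to H_P$ in probability.

Let $\widehat h_i(b)$ be the proportion of controls scored below case $i$, whose biomarker vector is $x_i$. Write
$$\sqrt n\{\widehat h_i(\beta_0+z/\sqrt n)-\widehat h_i(\beta_0)\}=z^T\xi_1(x_i)+r_i(z).$$
Step 1 controls the conditional mean of $r_i(z)$ given $x_i$. By (A.12), its expected conditional variance is $O(\|z\|n^{-1/2})$. Thus $Er_i(z)^2\to0$, and $Er_i(z)^2\le C(1+\|z\|^2)$. On $\{\|\widehat z\|\le M\}$,
$$\|\widehat\xi_{1i}-\xi_1(x_i)\|^2\le C_M\int r_i(z)^2e^{-c\|z\|^2}\,dz.$$
The average of the left side over $i$ is therefore $o_p(1)$. The controls are treated in the same way. The law of large numbers gives $\widehat V\to V_0$ in probability, proving (c). □

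### A.4 Proof of Theorem 3

The standard width bound for sparse vectors is $\omega(\mathcal B)\le C_0\sqrt v$, with $C_0$ universal. Hence $E\|\mu\|_{\mathcal B}\le C_0r$. For $r\le1/(2C_0)$, Gaussian concentration gives the last assertion of the theorem.

For the main bound, we may assume that $T$ exceeds a constant depending on $L$. Put
$$\Delta(b)=(\widehat A-A_\mu)(b)-(\widehat A-A_\mu)(\beta_0),$$
so that $\mathcal E=\Delta(\widehat\beta)$. For $j\ge0$ and a small constant $c_2>0$, define
$$T_j=2^jT,\qquad\varepsilon_j=\frac{T_jv}{rn_*},\qquad x_j^2=\frac{c_2n_*\varepsilon_j^2}{\log T_j}=\frac{c_2T_j\varepsilon_jv}{r\log T_j}.$$

*Step 1: the shift.* Apply Proposition 1 with $\kappa=1/L$ and $\nu=r/\sqrt v$. If $\varepsilon_j\le\kappa/3$, its ratio $\eta$ is at most $C\log T_j/T_j$. If $\varepsilon_j>\kappa/3$, then $x_j>\omega(\mathcal B)$ for large $T$. In both cases,
$$\Pr\big[\omega\{S_{\varepsilon_j}(\mu)\}\ge x_j,\ \|\mu\|_{\mathcal B}\le1\big]\le C(\log T_j)^2/T_j.$$
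These bounds sum to at most $C(\log T)^2/T$. Fix a shift outside these events with $\|\mu\|_{\mathcal B}\le1$.

*Step 2: the sample.* For $b,b'\in\mathcal B$, the vector $b-b'$ has at most $2s$ nonzero entries, so $|(b-b')^T\mu|\le\sqrt2\|b-b'\|$. Assumption 2 gives
$$|h_{y,(b,0)}-h_{y,(b',0)}|\le C\{\|b-b'\|+|(b-b')^TX_y|\},$$
where the left side is evaluated at a subject from group $y$. The projection terms in (A.1) therefore have increments with sub-Gaussian norm at most $C\|b-b'\|/\sqrt{n_*}$.

Apply (A.3) with $u^2=\log T_j$. Except with probability $2/T_j$, their oscillation on $S_{\varepsilon_j}(\mu)$ is at most $Cx_j(\log T_j/n_*)^{1/2}$. This is at most $\varepsilon_j/4$ when $c_2$ is small enough.

By (A.2) and Markov's inequality, the oscillation of $\widehat D(b,0)$ on $\mathcal B$ is at most $\varepsilon_0/4$, except with probability $C/T$. With conditional probability at least $1-C/T$, we thus have
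$$\sup_{b\in S_{\varepsilon_j}(\mu)}|\Delta(b)|\le\varepsilon_j/2\quad\text{for all }j\ge0.$$

*Step 3: conclusion.* On this event, let $j$ be the smallest index with $\widehat\beta\in S_{\varepsilon_j}(\mu)$. If $j\ge1$, then
$$\varepsilon_j/2<A_\mu(\beta_0)-A_\mu(\widehat\beta)\le\Delta(\widehat\beta)\le\varepsilon_j/2,$$
a contradiction. Hence $j=0$ and $\mathcal E\le\varepsilon_0/2$. □

### A.5 Proof of Proposition 2

Here $A_\mu(b)=\Phi(b^T\mu/\sqrt2)$ for unit $b$. Given the data, $\mu$ is normal with covariance $\varsigma^2I_d$, where $\varsigma^{-2}=d/r^2+n_*$. Let $\mu_\perp$ be its component orthogonal to $\bar\beta$. Conditionally on the data, $\|\mu_\perp\|^2/\varsigma^2$ is noncentral chi-squared with $d-1$ degrees of freedom. It is therefore at least $(d-1)/3$ with probability at least $1/2$.

By Markov's inequality, $\|\mu\|\le4r\le1$ with probability at least $15/16$. On the intersection of these events,
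$$A_\mu(\beta_0)-A_\mu(\bar\beta)\ge c(\|\mu\|-\bar\beta^T\mu)\ge\frac{c\|\mu_\perp\|^2}{2\|\mu\|}\ge\frac{c'd\varsigma^2}r\ge\frac{c'}2\min\Big(r,\frac d{rn_*}\Big).\qquad\square$$
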